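\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\uF}{\underline{F}}
\newcommand{\oF}{\overline{F}}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The oracle complexity of operator splitting under linear constraints}
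\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods minimize $f+g$ over the null space of a matrix $A$ by combining proximal steps on a nonsmooth convex function $f$ with gradient steps on a smooth convex function $g$. Their standard guarantees see the constraint only through the norm of $A$. As a result, a single linear equation lowers the guaranteed rate from $O(1/N^2)$ to $O(1/N)$ and removes the guarantee of linear convergence on strongly convex problems.

In this paper, we determine how many steps the constraint actually requires. Suppose that $\nabla g$ is $L$-Lipschitz, that $A$ has singular values $\sigma_k$, and that a solution and its multiplier have norms at most $R$ and $B$. We give a deterministic method that reaches accuracy $\eps$ with $O(1+\sqrt{LR^2/\eps}+\sum_k\log_+(\sigma_kRB/(k\eps)))$ proximal and gradient evaluations. For every spectrum, no deterministic method improves this bound by more than a logarithmic factor. For a subspace of codimension $m$ the bounds match, and the complexity is $\Theta(1+\sqrt{LR^2/\eps}+m\log(1+RB/(m\eps)))$. They also match when $\sigma_k=k^{-s}$, where the term $1/N$ improves to $1/N^{1+s}$. Under $\mu$-strong convexity, $m$ equations give complexity $\Theta((\sqrt{L/\mu}+m)\log(1/\eps))$ for small $\eps$, with no regularity assumption on $f$. The bounds count oracle calls and not arithmetic: like the center-of-gravity method, our method computes centroids.
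\end{abstract}

\section{Introduction}
Operator splitting solves a structured convex problem by handling its terms one at a time. A basic instance is
\begin{equation}\label{eq:prob}
\Min_{x\in V}\; f(x)+g(x),\qquad V:=\{x\in\cH\mid Ax=0\},
\end{equation}
where $f$ is nonsmooth with an available proximal operator and $\nabla g$ is $L$-Lipschitz. Affine constraints reduce to this form by a translation. In this introduction, $R$ and $B$ bound the norms of a solution and of its Lagrange multiplier.

When $A=0$, accelerated forward-backward splitting \cite{AT,BT} has error $O(LR^2/N^2)$ after $N$ steps. With restarts, it converges linearly on strongly convex problems, however irregular $f$ may be. The constraint is an obstacle because the proximal operator of $f$ does not give that of its restriction to $V$.

The forward-Douglas-Rachford splitting (FDRS) algorithm of Brice\~no-Arias \cite{BA} avoids this obstacle by using $\prox_{\gamma f}$, $\nabla g$, and the projection onto $V$ separately. Davis \cite{Davis} proved that its objective error is $O(1/N)$ at the averaged iterate and $o(1/\sqrt N)$ at the last iterate, and that both rates are sharp. He proved linear convergence for strongly convex problems with smooth $f$. He also constructed strongly convex problems with nonsmooth $f$, on a subspace of infinite codimension, for which FDRS is arbitrarily slow.

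Smoothing and accelerated primal-dual methods \cite{Nes05,CLO} reach accuracy $\eps$ in
\begin{equation}\label{eq:classical}
O\bigl(1+\sqrt{LR^2/\eps}+\|A\|RB/\eps\bigr)
\end{equation}
steps. This is optimal for the worst matrix of a given norm \cite{OX}; see \cite{WS} for related lower bounds with proximal oracles. The hard matrices have rank at least proportional to the number of steps. The linear rates for~\eqref{eq:prob} in \cite{SCKR,SCR} assume that the whole objective is smooth.

When $m:=\operatorname{rank}A$ is small, one can instead run a cutting-plane method on the multiplier and compute each cut with an accelerated method. Xu \cite{Xu} and Alkousa et al.\ \cite{AG} analyze such nested schemes, also for nonlinear couplings. On $\mu$-strongly convex problems, their cost is the \emph{product} $m\sqrt{L/\mu}$, times logarithmic factors. Fomin and Gasnikov \cite{FG} recently showed that accurate inner solves can be avoided in saddle-point problems with a low-dimensional block.

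\subsection*{Application: few constraints and few large eigenvalues}
The motivating example in \cite{Davis} is the dual support vector machine, in which $g$ is quadratic and $A$ has one row. The bound~\eqref{eq:classical} charges this row as much as a million orthonormal rows. In the same example, restricting $g$ to $V$ removes one large eigenvalue, and FDRS becomes much faster \cite[Appendix A]{Davis}. We show that, on strongly convex problems, each constraint and each outlying eigenvalue adds only $O(\log(1/\eps))$ proximal steps (Theorem~\ref{thm:strong} and Corollary~\ref{cor:outliers}).

\subsection{Goals, difficulties, and methods}
The rates in \cite{Davis} are sharp for one algorithm, and that paper leaves open how FDRS compares with other methods when memory is unrestricted. Our goal is to find the best rate that \emph{any} deterministic method can extract from the same information. The answer depends on the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$.
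\begin{enumerate}
\item[(i)] We show that
\begin{equation}\label{eq:main}
O\Bigl(1+\sqrt{LR^2/\eps}+\sum_{k\ge1}\log_+\frac{\sigma_kRB}{k\eps}\Bigr)
\end{equation}
oracle calls suffice (Theorem~\ref{thm:upper}). This bound is never worse than~\eqref{eq:classical}. It also gives error $O((LR^2+\|A\|_*RB)/N^2)$, where $\|A\|_*$ is the nuclear norm.
\item[(ii)] We prove a lower bound against proximal calls with arbitrary stepsizes (Theorem~\ref{thm:lower}). It matches~\eqref{eq:main} up to constants for flat and polynomially decaying spectra, and up to a logarithm for all spectra (Corollary~\ref{cor:exact}).
\item[(iii)] Under strong convexity, we show that the complexity is $\Theta((\sqrt{L/\mu}+m)\log(1/\eps))$ for small $\eps$ (Theorem~\ref{thm:strong} and Corollary~\ref{cor:exact}). The two costs add rather than multiply.
\item[(iv)] We extend the upper bound to the objectives $f(x)+g(x)+h(Tx)$ of primal-dual splitting (Section~\ref{sec:PD}).
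\end{enumerate}
To our knowledge, these bounds are new. Gains from spectral decay are known in the opposite model, where the functions are given and products with $A$ are counted \cite{KOS}.

The difficulty is that the multiplier must be updated before the accelerated method has finished. A cut from an unfinished run restricts the multiplier only jointly with the unknown vector $\nabla g(x^*)$, which lives in high dimension. We localize both with one log-concave measure that is Gaussian in the second variable. The logarithm of its mass is a softened forward-backward envelope, and it serves as the potential for both momentum steps and cuts. The Gaussian variable costs little because the accepted proximal points lie on a short curve.

Several ingredients are classical. We use centroid cuts \cite{Gru,Levin}, serious and null steps at a fixed level \cite{LNN,Lan}, the accelerated scheme of \cite{AT}, and the envelope of \cite{PB}. Obtaining acceleration from a line search goes back to Nemirovski; see \cite{BL}, which also combines acceleration with centers of localization sets. The lower bound uses a resisting oracle in the sense of \cite{NY}.

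\subsection{Notation and facts}
The space $\cH$ is Euclidean, and no bound depends on its dimension. The symbols $C$ and $c$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, are positive and absolute. We write $\log_+t:=\log\max\{t,1\}$. The projection onto a subspace $U$ is $P_U$, the convex conjugate of $H$ is $H^*$, and
\[
\prox_{\gamma f}(v):=\argmin_x\Bigl(f(x)+\frac1{2\gamma}\|x-v\|^2\Bigr).
\]
If $x=\prox_{\gamma f}(v-\gamma z)$, then for all $x'\in\cH$,
\begin{equation}\label{eq:three}
f(x)+\dotp{z,x-x'}+\frac1{2\gamma}\|x-v\|^2\le f(x')+\frac1{2\gamma}\bigl(\|v-x'\|^2-\|x-x'\|^2\bigr).
\end{equation}
If $H$ is convex and $\nabla H$ is $M$-Lipschitz, then \cite[Theorem 18.15]{BC}
\begin{equation}\label{eq:smooth}
\frac1{2M}\|\nabla H(x)-\nabla H(w)\|^2\le H(x)-H(w)-\dotp{\nabla H(w),x-w}\le\frac M2\|x-w\|^2.
\end{equation}

We use three facts from probability.
\begin{enumerate}
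\item \emph{Pr\'ekopa's theorem} \cite{Pre}. A log-concave density defines a log-concave measure, and its marginals are log-concave.
\item \emph{The Brascamp-Lieb inequality} \cite{BrL}. A probability density equal to $e^{-a\|u\|^2/2}$ times a log-concave function has covariance at most $a^{-1}I$.
\item \emph{\v Sid\'ak's inequality} \cite{Sid}. Under a centered Gaussian measure, an intersection of countably many slabs $\{\zeta\mid|\dotp{\zeta,a_j}|\le t_j\}$ has probability at least the product of their probabilities.
\end{enumerate}
The next two lemmas are also known in substance. The first is a functional form of Gr\"unbaum's inequality \cite{Gru}, and the second is an instance of Talagrand's small-ball argument \cite{Tal}. Appendix~\ref{app} contains their proofs.

\begin{lemma}[Centroid cuts]\label{lem:grun}
If $\psi$ is finite, concave, and integrable under a log-concave probability measure, then $\Prob(\psi\ge\E\psi)\ge1/e$.
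\end{lemma}

\begin{lemma}[Gaussian measure along a curve]\label{lem:ball}
Let $\zeta$ be a standard Gaussian vector, let $\Gamma$ be a curve of length at most $\ell$ that starts at $0$, let $e_1,\dots,e_J$ be unit vectors, and let $t\ge2$. Then
\[
\Prob\Bigl(\sup_{v\in\Gamma}|\dotp{\zeta,v}|\le1,\ \max_j|\dotp{\zeta,e_j}|\le t\Bigr)\ge\exp\bigl(-C(1+\ell)-2Je^{-t^2/2}\bigr).
\]
\end{lemma}

\subsection{Assumptions}
Fix $L,\mu\ge0$ and $R,B>0$. The case $\mu=0$ is that of general convexity.

\begin{assump}[Convexity]\label{as:1}
The function $f$ is closed, proper, and convex. The functions $g$ and $f+g-(\mu/2)\|P_V\cdot\|^2$ are convex.
\end{assump}
\begin{assump}[Differentiability]
The gradient $\nabla g$ exists on $\cH$ and is $L$-Lipschitz.
\end{assump}
\begin{assump}[Bounded solution]\label{as:3}
There are $x^*\in V$ and $y^*\in\cB:=\{A^*\zeta\mid\|\zeta\|\le B\}$ such that $\|x^*\|\le R$ and $-\nabla g(x^*)-y^*\in\partial f(x^*)$.
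\end{assump}

As observed in \cite{Davis}, we may replace $g$ by $g\circ P_V$, so $L$ need only bound the curvature along $V$. The constant $B$ then refers to the modified problem.

The set $\cB\subseteq V^\perp$ is an ellipsoid with semiaxes $b_k:=B\sigma_k$, where $\sigma_k:=0$ for $k>m$. Its support function is $B\|A\cdot\|$. Let $W_k$ be the span of its first $k$ axes. With $F^*:=f(x^*)+g(x^*)$, the assumptions give
\begin{equation}\label{eq:growth}
f(x)+g(x)+\dotp{y^*,x}\ge F^*+\frac\mu2\|P_Vx-x^*\|^2\qquad\text{for all }x\in\cH.
\end{equation}

\subsection{The oracle model}
A method knows $A,L,\mu,R,B$, and $\eps$. In a \emph{proximal call} it chooses $v\in\cH$ and $\gamma>0$, and it receives $x=\prox_{\gamma f}(v)$ and $f(x)$. In a \emph{gradient call} it chooses $w\in\cH$, and it receives $g(w)$ and $\nabla g(w)$. Other computations are not counted. The method must return an \emph{$\eps$-solution}, that is, a point $x$ with
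\[
F(x):=f(x)+g(x)+2B\|Ax\|\le F^*+\eps.
\]
By~\eqref{eq:growth}, an $\eps$-solution satisfies $|f(x)+g(x)-F^*|\le\eps$ and $B\|Ax\|\le\eps$. Conversely, a point with these two properties is a $3\eps$-solution.

Fix the parameters and the nonzero singular values of $A$. We let $N(\eps)$ be the least number of calls with which a deterministic method finds an $\eps$-solution for every pair $(f,g)$ that satisfies Assumptions~\ref{as:1}--\ref{as:3}, whatever the dimension of $V$. We also set
\begin{equation}\label{eq:Xk}
R_\delta:=\min\bigl\{R,\sqrt{\delta/\mu}\bigr\}\qquad\text{and}\qquad X_k:=\frac{b_kR_\eps}{k\eps},
\end{equation}
where $R_\delta=R$ if $\mu=0$.

\section{A soft envelope and a fundamental inequality}\label{sec:test}
In this section, we build the main subroutine. For the price of one accelerated run, it either proves a lower bound on the optimal value or rules out all but an exponentially small fraction of the candidate multipliers.

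Throughout the section, $H$ is convex with an $M$-Lipschitz gradient, and $\eta>0$. The set $Y\subseteq V^\perp$ is nonempty, compact, and convex, and $\pi$ is the uniform probability measure on $Y$ in its affine hull. Later, $H$ will be $g$ plus a known quadratic.

\subsection{The soft envelope}
For $w\in\cH$, define
\[
q_w(u):=\dotp{u,w}-H(w)+\frac1{2M}\|u-\nabla H(w)\|^2.
\]
This is the conjugate of the quadratic majorant of $H$ in~\eqref{eq:smooth}, so $q_w\le H^*$. A \emph{quadratic model} is a convex combination $q$ of such functions. It has Hessian $M^{-1}I$ and satisfies $H\le q^*$. A \emph{cutting model} $\varphi$ is a minimum of finitely many affine functions on $\cH$. Their \emph{soft envelope} is
\[
\Lambda(\varphi,q):=\frac1\eta\log\Bigl[\Bigl(\frac{\eta}{2\pi M}\Bigr)^{(\dim\cH)/2}\int_Y\int_{\cH}e^{\eta(\varphi(u+y)-q(u))}\,du\,d\pi(y)\Bigr].
\]
After normalization, the integrand defines a log-concave probability measure on $\cH\times Y$. We call its mean $(\bar u,\bar y)$ the \emph{centroid} of $(\varphi,q)$.

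\begin{lemma}[Changing the models]\label{lem:env}
Let $(\bar u,\bar y)$ be the centroid of $(\varphi,q)$.
\begin{enumerate}
\item Let $q'$ be a quadratic model, and let $(\bar u',\bar y')$ be the centroid of $(\varphi,q')$. The derivative of $t\mapsto\Lambda(\varphi,q+t(q'-q))$ at $0$ is $q(\bar u)-q'(\bar u)$, and
\[
\Lambda(\varphi,q')-\Lambda(\varphi,q)\ge q(\bar u)-q'(\bar u)+\frac1{2M}\|\bar u-\bar u'\|^2.
\]
\item If $\ell$ is affine and $\ell(\bar u+\bar y)-q(\bar u)\le\Lambda(\varphi,q)-2/\eta$, then
\[
\Lambda(\min\{\varphi,\ell\},q)\le\Lambda(\varphi,q)-\frac1{3\eta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q(u)=\|u\|^2/(2M)+\dotp{u,p}+a$. Expectations are taken under the measure that defines the centroid.

Part 1. The quantity $\Lambda(\varphi,q)+a$ depends on $q$ only through $p$. Its gradient in $p$ is $-\bar u$, and its Hessian is $\eta\operatorname{Cov}(u)$. By Pr\'ekopa's theorem, the density of $u$ is $e^{-\eta\|u\|^2/(2M)}$ times a log-concave function. By the Brascamp-Lieb inequality, the Hessian lies between $0$ and $MI$. Both claims follow, the second from the left inequality in~\eqref{eq:smooth}.

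Part 2. Let $\Lambda:=\Lambda(\varphi,q)$. Canceling the density leaves a Gaussian integral:
\[
\E\exp\Bigl(\eta\bigl[\Lambda-\varphi(u+y)+\dotp{u,p}+a+\dotp{\bar u,u}/M\bigr]\Bigr)=\exp\Bigl(\frac{\eta\|\bar u\|^2}{2M}\Bigr).
\]
Jensen's inequality gives $\Lambda\le\E\varphi(u+y)-q(\bar u)$. Hence the concave function $\psi:=(\varphi-\ell)(u+y)$ has mean at least $2/\eta$. Replacing $\varphi$ by $\min\{\varphi,\ell\}$ multiplies $e^{\eta\Lambda}$ by $\E e^{-\eta\max\{\psi,0\}}$. By Lemma~\ref{lem:grun}, this factor is at most $1-(1-e^{-2})/e<e^{-1/3}$.
\end{proof}

\subsection{The level test}
The test receives $H$ and $Y$, a level $\lambda\in\vR$, a tolerance $\delta>0$, a radius $\rho>0$, an integer $n\ge1$, a point $x^0$, and a number $c_0\ge f(x^0)$. It sets
\[
M:=\frac{n^2\delta}{\rho^2},\qquad\gamma:=\frac{n}{2M}=\frac{\rho^2}{2n\delta},\qquad\eta:=\frac{\kappa n}{\delta},
\]
where $\kappa\ge16$ is an absolute constant fixed in the proof of Theorem~\ref{thm:test}. With $\Phi^*:=f(x^*)+H(x^*)$, we require that $\nabla H$ be $M$-Lipschitz and that
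\begin{equation}\label{eq:input}
\|x^0-x^*\|\le\rho,\qquad\Phi^*\le\lambda+100\delta,\qquad c_0+H(x^0)+\max_{y\in Y}\dotp{y,x^0}\le\lambda+100\delta.
\end{equation}

\begin{algo}[Level test]\label{alg:test}
Start with $v:=x^0$, $\varphi:=c_0+\dotp{\cdot,x^0}$, and $q:=q_{x^0}$. Repeat the following steps.
\begin{enumerate}
\item \emph{Forward step.} Let $(\bar u_0,\bar y_0)$ be the centroid of $(\varphi,q)$, and set
\[
w:=(1-1/n)\nabla q(\bar u_0)+v/n.
\]
Replace $q$ by a minimizer of $\Lambda(\varphi,\cdot)$ on the segment from $q$ to $q_w$.
\item If $\Lambda(\varphi,q)\le\lambda+\delta$, stop and report \textsc{low}.
\item \emph{Backward step.} Let $(\bar u,\bar y)$ be the centroid of $(\varphi,q)$, and set
\[
x:=\prox_{\gamma f}\bigl(v-\gamma(\nabla H(w)+\bar y)\bigr),\qquad\ell(z):=f(x)+\frac1{8\gamma}\|x-v\|^2+\dotp{z,x}.
\]
\item If $\ell(\bar u+\bar y)-q(\bar u)<\lambda$, replace $\varphi$ by $\min\{\varphi,\ell\}$ (a \emph{null step}). Otherwise, replace $v$ by $x$ (a \emph{serious step}). After $101n$ serious steps, stop and report \textsc{high}.
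\end{enumerate}
\end{algo}

Each iteration makes one gradient call and at most one proximal call. The search in step 1 needs no further calls. The value $\Lambda(\varphi,q)$ never increases.

If the test reports \textsc{low}, let $x_1,\dots,x_J$ be the points of the null steps. Let $\hat f$ be the largest convex function with $\hat f(x^0)\le c_0$ and $\hat f(x_j)\le f(x_j)$ for all $j$. The test then returns the known function
\[
\widehat\Phi:=\hat f+q^*\ge f+H.
\]

\subsection{The fundamental inequality}
\begin{proposition}[Fundamental inequality]\label{prop:fund}
Consider an iteration that reaches step 3, and let $\Delta\ge0$ be the decrease of $\Lambda$ in its step 1. Then
\[
\ell(\bar u+\bar y)-q(\bar u)+\frac1{8\gamma}\|x-v\|^2\le\Phi^*+n\Delta+\frac1{2\gamma}\bigl(\|v-x^*\|^2-\|x-x^*\|^2\bigr).
\]
\end{proposition}
\begin{proof}
Let $q^-$ be the quadratic model before step 1, and let $w^-:=\nabla q^-(\bar u_0)$. Define the affine function
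\[
l(x'):=H(w)+\dotp{\nabla H(w),x'-w}-\dotp{\bar u,x'},
\]
whose gradient is $G:=\nabla H(w)-\bar u$. The optimality of $q$ and the derivative formula in Lemma~\ref{lem:env} give $q(\bar u)\ge q_w(\bar u)$. Thus,
\[
l(w)=\frac{\|G\|^2}{2M}-q_w(\bar u)\ge\frac{\|G\|^2}{2M}-q(\bar u).
\]
Next, $H(w^-)\le(q^-)^*(w^-)=\dotp{\bar u_0,w^-}-q^-(\bar u_0)$. The convexity of $H$ and Part 1 of Lemma~\ref{lem:env} give
\[
l(w^-)\le\dotp{\bar u_0-\bar u,w^-}-q^-(\bar u_0)=\frac{\|\bar u-\bar u_0\|^2}{2M}-q^-(\bar u)\le\Delta-q(\bar u).
\]
Because $l(v)=n\,l(w)-(n-1)\,l(w^-)$, we obtain
\[
l(x)=l(v)+\dotp{G,x-v}\ge\frac{n\|G\|^2}{2M}+\dotp{G,x-v}-q(\bar u)-n\Delta\ge-\frac{\|x-v\|^2}{4\gamma}-q(\bar u)-n\Delta.
\]
Finally, apply~\eqref{eq:three} with $x'=x^*$, and use $\dotp{\bar y,x^*}=0$ and the convexity of $H$:
\[
f(x)+l(x)+\dotp{\bar u+\bar y,x}+\frac{\|x-v\|^2}{2\gamma}\le\Phi^*+\frac1{2\gamma}\bigl(\|v-x^*\|^2-\|x-x^*\|^2\bigr).
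\]
The last two displays prove the claim.
\end{proof}

\begin{theorem}[Level test]\label{thm:test}
Algorithm~\ref{alg:test} stops after $O(n)$ calls. If it reports \textsc{high}, then $\Phi^*\ge\lambda-\delta$. If it reports \textsc{low}, then
\begin{equation}\label{eq:low}
\pi\Bigl\{y\in Y\Bigm|\min_x\bigl(\widehat\Phi(x)+\dotp{y,x}\bigr)\ge\lambda+3\delta\Bigr\}\le e^{-3n}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Null steps.} Initially $e^{\eta\Lambda}=\int e^{\eta(c_0+H(x^0)+\dotp{y,x^0})}\,d\pi(y)$, so $\Lambda\le\lambda+100\delta$. At a null step we have $\Lambda>\lambda+\delta$ and $\delta\ge2/\eta$. By Part 2 of Lemma~\ref{lem:env}, the step lowers $\Lambda$ by at least $1/(3\eta)$. Hence there are at most $300\kappa n$ null steps, which proves the bound on the calls.

\emph{Serious steps.} Over the iterations that reach step 3, the numbers $\Delta$ sum to at most $100\delta$. Let $v^0=x^0,v^1,v^2,\dots$ be the successive values of $v$. Sum Proposition~\ref{prop:fund} over the first $t$ serious steps:
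\begin{equation}\label{eq:sum}
t(\lambda-\Phi^*)+\frac{n\delta}{4\rho^2}\sum_{i=1}^t\|v^i-v^{i-1}\|^2\le101n\delta.
\end{equation}
For $t=101n$, this gives $\Phi^*\ge\lambda-\delta$. For every $t\le101n$, \eqref{eq:input} and~\eqref{eq:sum} give $\sum_i\|v^i-v^{i-1}\|^2\le4\cdot101^2\rho^2$. By the Cauchy-Schwarz inequality, the polygonal curve through the points $v^i$ has length at most $C\rho\sqrt n$.

\emph{Removing the Gaussian variable.} Suppose that the test reports \textsc{low}. Let $v_j$ be the value of $v$ at the $j$th null step. Let $\zeta$ be a standard Gaussian vector, and set
\[
\xi:=\sqrt{M/\eta}\,\zeta=\frac{\delta\sqrt n}{\rho\sqrt\kappa}\,\zeta.
\]
Consider the symmetric event $\mathcal S$ on which
\[
|\dotp{\xi,v^i-x^0}|\le\frac\delta2\quad\text{for all }i,\qquad|\dotp{\xi,x_j-v_j}|\le\frac{\delta\sqrt n}{2\rho}\|x_j-v_j\|\quad\text{for all }j.
\]
Apply Lemma~\ref{lem:ball} to the curve through the points $(2/\delta)\sqrt{M/\eta}\,(v^i-x^0)$, which has length at most $Cn$, with $J\le300\kappa n$ and $t=\sqrt\kappa/2$. Because $\kappa e^{-\kappa/8}\le3$, we get $\Prob(\mathcal S)\ge e^{-C_1n}$ with $C_1$ \emph{independent of $\kappa$}. We fix $\kappa:=\max\{16,C_1+3\}$.

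Young's inequality gives $\frac{\delta\sqrt n}{2\rho}\|x_j-v_j\|\le\frac\delta4+\frac1{8\gamma}\|x_j-v_j\|^2$. The last term is the one added to $f(x_j)$ in the $j$th cut. Therefore, with $\hat\varphi(z):=\min_x(\hat f(x)+\dotp{z,x})$, on $\mathcal S$ we have
\[
\varphi(z+\xi)\ge\hat\varphi(z)+\dotp{\xi,x^0}-\delta\qquad\text{for all }z\in\cH.
\]
Fix $y\in Y$, and let $\hat D(y)$ be the minimum in~\eqref{eq:low}. By Fenchel duality, $\hat D(y)=\hat\varphi(u_y+y)-q(u_y)$ for some $u_y\in\cH$. Substitute $u=u_y+\xi$ in the normalized inner integral that defines $\Lambda$. That integral becomes
\begin{align*}
\E\,e^{\eta(\varphi(u_y+y+\xi)-q(u_y)-\dotp{\nabla q(u_y),\xi})}
&\ge e^{\eta(\hat D(y)-\delta)}\,\E\bigl[\mathbf 1_{\mathcal S}\,e^{\eta\dotp{\xi,x^0-\nabla q(u_y)}}\bigr]\\
&\ge e^{\eta(\hat D(y)-\delta)-C_1n},
\end{align*}
where the last step uses the symmetry of $\mathcal S$ and $\cosh\ge1$. Integrate in $y$ and use $\Lambda\le\lambda+\delta$ to get $\int e^{\eta\hat D}\,d\pi\le e^{\eta(\lambda+2\delta)+C_1n}$. By Markov's inequality, the measure in~\eqref{eq:low} is at most $e^{(C_1-\kappa)n}\le e^{-3n}$.
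\end{proof}

\section{Objective convergence rates}\label{sec:rates}
In this section, we call the level test with tolerances $\delta$ that decrease geometrically. At each tolerance, the long axes of $\cB$ are handled by cuts and the short axes by a quadratic penalty. The algorithm and its lemmas cover every $\mu\ge0$.

\subsection{The algorithm}
For a tolerance $\delta>0$, define
\[
\tau:=\frac\delta{R_\delta},\qquad r:=\min_{k\ge1}\max\{b_k,k\tau\},\qquad d:=\#\{k\mid b_k>r\},\qquad K:=2\cB\cap W_d,
\]
\[
\omega(x):=\frac{r^2}\delta\|P_{V^\perp}x\|^2+\frac\delta{R^2}\|x\|^2,\qquad n:=\Bigl\lceil15\sqrt{LR_\delta^2/\delta}+30\,\frac r\tau\Bigr\rceil.
\]
Then $r\ge\tau\ge\delta/R$ and $d\le r/\tau\le n$. With $P:=P_{W_d}$, we have $P\cB\subseteq\cB$ and $\|y-Py\|\le r$ for all $y\in\cB$. Young's inequality gives
\begin{equation}\label{eq:young}
a\,r\|P_{V^\perp}x\|\le t\,\omega(x)+\frac{a^2\delta}{4t}\qquad\text{for all }a,t>0.
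\end{equation}
Primes denote the same objects for $\delta':=\delta/2$. Because $\tau=\max\{\delta/R,\sqrt{\mu\delta}\}$, we have
\begin{equation}\label{eq:prime}
\tau/2\le\tau'\le\tau/\sqrt2,\qquad r/2\le r'\le r,\qquad d'\ge d,\qquad\omega'\le2\omega.
\end{equation}

The algorithm stores a number $\uF$ and a closed, proper, convex function $\hF$ with bounded domain. Together with $\delta$, they determine
\[
D(y):=\min_x\bigl(\hF(x)+\omega(x)+\dotp{y,x}\bigr),\qquad Y:=\{y\in K\mid D(y)\ge\uF-3\delta\},
\]
and, by the minimax theorem,
\[
\oF:=\max_{y\in K}D(y)=\min_x\Bigl(\hF(x)+\omega(x)+\max_{y\in K}\dotp{y,x}\Bigr).
\]
Let $\hat x$ attain the last minimum. None of these objects requires an oracle call.

\begin{algo}[Centroid splitting]\label{alg:main}
Set $\delta:=\delta_0:=\max\{LR^2,\mu R^2,b_1R,\eps\}$ and $\gamma_0:=R^2/\delta_0$. Compute
\[
x_0:=\prox_{\gamma_0f}(-\gamma_0\nabla g(0)),\qquad U:=f(x_0)+g(0)+\dotp{\nabla g(0),x_0}+\frac{\|x_0\|^2}{2\gamma_0}.
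\]
Let $\hF$ equal $U$ at $x_0$ and $\infty$ elsewhere, and let $\uF:=U-\delta_0/2$. Repeat the following \emph{epoch}.
\begin{enumerate}
\item While $\oF-\uF>8\delta$, run Algorithm~\ref{alg:test} with the current $Y,\delta,n$ and with
\[
H:=g+\omega,\quad\lambda:=\uF+3\delta,\quad\rho:=15R_\delta,\quad x^0:=\hat x,\quad c_0:=\hF(\hat x)-g(\hat x).
\]
If it reports \textsc{high}, increase $\uF$ by $\delta$. If it reports \textsc{low}, replace $\hF$ by the closed convex hull of $\min\{\hF,\widehat\Phi-\omega\}$.
\item If $9\delta\le\eps$, return $\hat x$. Otherwise, halve $\delta$.
\end{enumerate}
\end{algo}

\subsection{Invariants}
\begin{lemma}\label{lem:valid}
Suppose that $\hF\ge f+g$ and $\uF\le F^*$. Then
\begin{enumerate}
\item $Y$ contains the ball of $W_d$ with center $Py^*$ and radius $r$;
\item $\mu\|P_V\hat x-x^*\|^2+\omega(\hat x)\le2(\oF-F^*)+\delta$;
\item $F(\hat x)\le\hF(\hat x)+2B\|A\hat x\|\le\oF+\delta$.
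\end{enumerate}
\end{lemma}
\begin{proof}
A point $y$ of the ball lies in $K$, because $Py^*\in\cB$ and the first $d$ semiaxes exceed $r$. It also satisfies $\|y-y^*\|\le2r$. Thus, \eqref{eq:growth} and~\eqref{eq:young} with $(a,t)=(2,1)$ give $D(y)\ge F^*-\delta$, which proves Part 1.

For Part 2, use $Py^*\in K$ and~\eqref{eq:growth}:
\[
\oF\ge\hF(\hat x)+\omega(\hat x)+\dotp{Py^*,\hat x}\ge F^*+\frac\mu2\|P_V\hat x-x^*\|^2+\omega(\hat x)-r\|P_{V^\perp}\hat x\|.
\]
Now apply~\eqref{eq:young} with $(a,t)=(1,1/2)$.

For Part 3, note that $2B\|A\hat x\|\le\max_{y\in K}\dotp{y,\hat x}+2r\|P_{V^\perp}\hat x\|$, and apply~\eqref{eq:young} with $(a,t)=(2,1)$.
\end{proof}

\begin{lemma}\label{lem:inv}
Throughout Algorithm~\ref{alg:main}, we have $\hF\ge f+g$, $\uF\le F^*$, and $\oF-\uF\le86\delta$. Every level test receives an admissible input.
\end{lemma}
\begin{proof}
\emph{Initialization.} Since $L\le1/\gamma_0$, we have $U\ge f(x_0)+g(x_0)$. By~\eqref{eq:three},
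\[
U+\frac{\delta_0}{2R^2}\|x_0-x^*\|^2\le F^*+\frac{\delta_0}2,
\]
so $\uF\le F^*$. By~\eqref{eq:growth}, $U\ge F^*-(\delta_0/R)\|x_0-x^*\|$. Together these give $\|x_0-x^*\|\le3R$. In the first epoch $r=\tau=\delta_0/R$ and $d=0$. Hence $\oF-\uF=\omega(x_0)+\delta_0/2\le26\delta_0$.

\emph{A level test.} Suppose that the three invariants hold. The Lipschitz constant of $\nabla H$ is at most $L+4r^2/\delta\le n^2\delta/\rho^2$. Part 2 of Lemma~\ref{lem:valid} gives
\[
\mu\|P_V\hat x-x^*\|^2+\omega(\hat x)\le173\delta\qquad\text{and}\qquad F^*\le\oF+\delta/2.
\]
If $R_\delta=R$, then $\|\hat x\|\le\sqrt{173}\,R$. Otherwise, $r^2/\delta\ge\mu=\delta/R_\delta^2$, so $\|\hat x-x^*\|\le\sqrt{173}\,R_\delta$. In both cases $\|\hat x-x^*\|\le\rho$. Next, $\Phi^*=F^*+\omega(x^*)\le F^*+\delta\le\lambda+100\delta$. The left side of the last condition in~\eqref{eq:input} is at most $\oF$. Thus, the input is admissible.

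A \textsc{high} report proves $F^*\ge\Phi^*-\delta\ge\lambda-2\delta=\uF+\delta$. A \textsc{low} report preserves $\hF\ge f+g$, because $f+g$ is closed and convex. Neither increases $\oF-\uF$.

\emph{A change of epoch.} When an epoch ends, $\oF-\uF\le8\delta$, so $\omega(\hat x)\le17\delta$. Part 3 of Lemma~\ref{lem:valid} and~\eqref{eq:prime} give
\[
\oF'\le\hF(\hat x)+2B\|A\hat x\|+\omega'(\hat x)\le\oF+35\delta\le\uF+86\delta'.\qedhere
\]
\end{proof}

\subsection{Counting the calls}
A single epoch may contain many level tests. We bound their total cost with the potential
\[
\Pi:=\log\frac{\vol_d(Y)}{\vol_d(r\mathbb B^d)},
\]
where $\mathbb B^d$ is the unit ball of $\vR^d$ and a point has $\vol_0=1$. By Part 1 of Lemma~\ref{lem:valid}, $\Pi\ge0$. Initially $\Pi=0$. Within an epoch, $Y$ only shrinks.

\begin{lemma}[Volume]\label{lem:vol}
A \textsc{low} report that does not end its epoch lowers $\Pi$ by at least $n$. A change of epoch raises $\Pi$ by at most $3d'$.
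\end{lemma}
\begin{proof}
Let $D^+$ and $Y^+$ be the values of $D$ and $Y$ after the report. Then $D^+\le D$, and $D^+$ is at most the minimum in~\eqref{eq:low}. Since the epoch continues, some $y^\circ\in K$ has $D^+(y^\circ)>\uF+8\delta$. By concavity, $D^+\ge\uF+6\delta=\lambda+3\delta$ on $\frac9{11}y^\circ+\frac2{11}Y^+$, and so this set lies in $Y$. Theorem~\ref{thm:test} gives
\[
\vol_d(Y^+)\le(11/2)^de^{-3n}\vol_d(Y)\le e^{-n}\vol_d(Y).
\]

For the second claim, let $y\in Y'$ and $\tilde y:=\frac14y+\frac34y^*\in2\cB$. The definition of $Y'$ and~\eqref{eq:growth} give
\[
\hF+\tfrac14\omega'+\dotp{\tilde y,\cdot}\ge\uF-\tfrac38\delta.
\]
We have $\omega'/4\le\omega/2$ and $\|\tilde y-P\tilde y\|\le2r$. Thus, \eqref{eq:young} with $(a,t)=(2,1/2)$ gives $D(P\tilde y)\ge\uF-3\delta$, that is, $P\tilde y\in Y$. In the coordinates of the axes of $\cB$, it follows that
\[
Y'\subseteq(4Y-3Py^*)\times2r\mathbb B^{d'-d}.
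\]
Finally, $r\mathbb B^d\times2r\mathbb B^{d'-d}\subseteq2\sqrt5\,r'\mathbb B^{d'}$. Hence $\Pi'-\Pi\le d\log4+d'\log(2\sqrt5)\le3d'$.
\end{proof}

\begin{proposition}\label{prop:count}
Algorithm~\ref{alg:main} returns an $\eps$-solution after
\[
O\Bigl(\sum_\delta\Bigl(1+\sqrt{LR_\delta^2/\delta}\Bigr)+\sum_{k\ge1}\log_+X_k\Bigr)
\]
calls, where $\delta$ ranges over the numbers $2^{-i}\delta_0>\eps/18$ with $i\ge0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:inv}, an epoch has at most $86$ \textsc{high} reports. At most one \textsc{low} report ends it. By Lemma~\ref{lem:vol}, the values of $n$ at all other \textsc{low} reports sum to at most $3\sum_\delta d\le3\sum_\delta n$. Hence the algorithm stops after $O(\sum_\delta n)$ calls. Its output satisfies $F(\hat x)\le\oF+\delta\le F^*+9\delta\le F^*+\eps$.

It remains to sum $r/\tau$. Define the nonincreasing function
\[
k(t):=\min\{k\ge1\mid b_k\le kt\}=1+\#\{k\mid b_k/k>t\}.
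\]
Then $r/\tau\le k(\tau)\le32\,k(32\tau)$. By~\eqref{eq:prime}, the intervals $(32\tau/\sqrt2,32\tau]$ of different epochs are disjoint. They lie above $\eps/R_\eps$, because $\tau\ge\eps/(18R_\eps)$. Therefore,
\[
\sum_\delta\bigl(k(32\tau)-1\bigr)\le\frac2{\log2}\int_{\eps/R_\eps}^\infty\bigl(k(t)-1\bigr)\frac{dt}t=\frac2{\log2}\sum_{k\ge1}\log_+X_k.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence under general convexity]\label{thm:upper}
Let $\mu=0$. Then
\[
N(\eps)\le C\Bigl(1+\sqrt{\frac{LR^2}\eps}+\sum_{k\ge1}\log_+\frac{\sigma_kRB}{k\eps}\Bigr).
\]
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:count}, the square roots form a geometric series. The number of epochs is $O(1+\log_+(LR^2/\eps)+\log_+X_1)$, which the stated bound absorbs.
\end{proof}

\begin{remark}\label{rem:decay}
For $X>0$, we have $\sum_k\log_+(X/k)\le\int_0^X\log(X/t)\,dt=X$. Thus, if $\sigma_k\le ak^{-s}$ with $s\ge0$, the sum in Theorem~\ref{thm:upper} is at most $(1+s)(aRB/\eps)^{1/(1+s)}$. The choice $(a,s)=(\|A\|,0)$ recovers~\eqref{eq:classical}. The choice $(a,s)=(\|A\|_*,1)$ is also valid for every matrix, and it gives the $O(1/N^2)$ rate stated in the introduction.
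\end{remark}

\section{Strong convexity and linear convergence}
In this section, we show that the same algorithm converges linearly when $\mu>0$. Unlike the linear rate of FDRS in \cite{Davis}, this requires no differentiability of $f$.

\begin{theorem}[Convergence under strong convexity]\label{thm:strong}
Let $\mu>0$. Then
\[
N(\eps)\le C\Bigl(\Bigl(1+\sqrt{\frac L\mu}\Bigr)\log\Bigl(2+\frac{\mu R^2}\eps\Bigr)+\sum_{k=1}^m\log_+\frac{\sigma_kB}{k\sqrt{\mu\eps}}\Bigr).
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:count}, and note that $X_k\le\sigma_kB/(k\sqrt{\mu\eps})$. For $\delta\ge\mu R^2$, the square roots form a geometric series with sum $O(\sqrt{L/\mu})$. There are $O(\log(2+\mu R^2/\eps))$ other epochs, and in each the square root equals $\sqrt{L/\mu}$. Finally, the number of epochs is
\[
O\bigl(1+\log(\delta_0/\eps)\bigr)=O\bigl(1+\log_+(L/\mu)+\log_+(\mu R^2/\eps)+\log_+X_1\bigr).\qedhere
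\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, we show that the preceding rates cannot be substantially improved. The terms that involve $L$ are classical. Take $f=0$, let $g$ depend only on $P_Vx$, and let $\dim V$ be large. Then every deterministic method needs at least $c\sqrt{LR^2/\eps}-1$ gradient calls if $\mu=0$. It needs at least $c\sqrt{L/\mu}\log(\mu R^2/\eps)$ gradient calls if $L\ge2\mu>0$ and $\eps\le c\mu R^2$; see \cite{NY,DT}. The next theorem treats the constraint.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0\le\mu\le L$, and define $X_k$ as in~\eqref{eq:Xk}. Then
\[
N(\eps)\ge c\Bigl(1+\max_{k\ge1}\,k\log_+X_k\Bigr).
\]
The bound holds for $g=(\mu/2)\|\cdot\|^2$ and counts only proximal calls.
\end{theorem}

A proximal call with a large stepsize can inspect $f$ globally, so the usual examples for subgradient methods do not apply. We give each hidden piece of $f^*$ its own direction in $V$. The proximal step then avoids a new piece by moving in that direction, and its multiplier barely changes.

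\subsection{A family of slow examples}
Fix an integer $S\ge1$ and an index $k\le m$ with $k=1$ or $k\ge6$. In this section, $P:=P_{W_k}$ and
\[
n:=\max\{1,\lfloor k/6\rfloor\},\qquad\theta:=10^{-3},\qquad\beta:=\frac1{8\sqrt{2n}}.
\]
We answer $nS$ proximal calls while building $f$. The function has the form
\[
f(x)=\sup_z\bigl(\psi(z)-\dotp{z,x}\bigr),\qquad\psi(z)=\min_i\bigl(\phi_i(Pz)+\dotp{z,p_i}\bigr),\qquad p_i=10^4(e_1+\dots+e_i).
\]
Here $i=0,1,\dots$ indexes finitely many \emph{pieces}, each $\phi_i$ is finite and concave on $W_k$, and the vectors $e_i\in V$ are orthonormal. For a call $(v,\gamma)$, let $z$ maximize
\begin{equation}\label{eq:dualprox}
\psi(z)-\dotp{z,v}-\frac\gamma2\|z\|^2.
\end{equation}
By Moreau's identity, the reply is $x=v+\gamma z$ and $f(x)=\psi(z)-\dotp{z,x}$. We call $z$ the \emph{answer} and $y:=Pz$ its multiplier. Adding pieces whose values at $z$ are at least $\psi(z)$ changes neither the answer nor the reply.

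When a call arrives, we compute a provisional answer $\tilde z$, with multiplier $\tilde y$, from the existing pieces. We may then add one piece before replying. Each new $e_i$ is chosen orthogonal to the earlier vectors $e_{i'}$, to all earlier answers, and to the current $v$ and $\tilde z$, if any. This is possible when $\dim V$ is large.

\begin{lemma}[Small movement]\label{lem:move}
If piece $i$ is added during a call, then
\[
\|y-\tilde y\|\le t:=10^{-4}\max\{\phi_{i-1}(\tilde y)-\phi_i(\tilde y),0\}.
\]
\end{lemma}
\begin{proof}
At $\tilde z+te_i$, the old pieces have the same values as at $\tilde z$, and piece $i$ is at least piece $i-1$. Thus, the new piece lowers the maximum of~\eqref{eq:dualprox} by at most $\gamma t^2/2$. The old objective is $\gamma$-strongly concave and majorizes the new one, so the decrease is at least $\gamma\|z-\tilde z\|^2/2$.
\end{proof}

The pieces are grouped into stages $s=0,\dots,S$. Stage $s$ has a center $o_s\in W_k$ and a level $t_s$, where $o_0=0$ and $t_0=0$. Each of its pieces has a \emph{fresh} unit vector $\nu_i\in W_k$, and
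\[
\phi_i(y):=t_s+\theta^s\bigl(\dotp{a_i,y-o_s}-\beta\|y-o_s\|\bigr).
\]
For the first piece of a stage $a_i:=\nu_i$, and for the others $a_i:=\nu_i-\frac12a_{i-1}$. Thus, $a_i$ is a combination of fresh vectors of its stage whose coefficients have absolute sum at most $2$. Let $h_s$ be the sum of the fresh vectors of stage $s$, and set
\[
o_{s+1}:=o_s+\theta^sh_s,\qquad t_{s+1}:=t_s+\theta^{2s}/4.
\]
Stage $0$ has one arbitrary fresh vector and no calls. Each later stage answers $n$ calls, as follows.
\begin{itemize}
\item If $k\ge6$, the stage opens by adding one piece. During a call, it adds a piece exactly when the latest slope $a$ satisfies $\dotp{a,\tilde y-o_s}>0$.
\item If $k=1$, the stage adds its only piece during its only call. The sign of $\nu_i$ is chosen so that $\dotp{\nu_i,\tilde y-o_s}\le0$.
\end{itemize}
Each stage has at most $2n$ pieces. The next lemma allows all stages to share the space $W_k$. See Appendix~\ref{app:fresh} for its proof.

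\begin{lemma}[Fresh vectors]\label{lem:fresh}
The fresh vectors can be chosen so that the following hold for each fresh vector $\nu$ of stage $s$ and each $1\le\ell\le s$.
\begin{enumerate}
\item If $k\ge6$, then $\nu$ is orthogonal to the earlier fresh vectors of stage $s$, to $y-o_s$ for the earlier multipliers $y$ of stage $s$, and to the current $\tilde y-o_s$, if any.
\item Every multiplier $y$ of stage $s-\ell$ satisfies $|\dotp{\nu,y-o_s}|\le3\cdot2^\ell\|y-o_s\|/\sqrt n$.
\item Every fresh vector $\nu'$ of stage $s-\ell$ satisfies $|\dotp{\nu',h_s}|\le5\cdot4^\ell$.
\end{enumerate}
\end{lemma}

In particular, $\|h_s\|\le\sqrt{2n}$, and so
\begin{equation}\label{eq:centers}
\beta\|o_{s'}-o_s\|\le\theta^s/7\qquad\text{for all }s'>s.
\end{equation}
After the method has returned a point $\hat x$, we add a final piece $I$ with $\phi_I\equiv t_{S+1}$. We choose $e_I$ orthogonal to $\hat x$ as well.

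\subsection{Slow convergence proofs}
\begin{lemma}[Consistency]\label{lem:cons}
All replies are correct for the final function $f$.
\end{lemma}
\begin{proof}
Consider a call of stage $s$. Let $y$ be its multiplier, and let $j$ be the latest piece at the time of the reply. The vectors $e_i$ with $i>j$ are orthogonal to the answer. Thus, it suffices to show that $\phi_i(y)\ge\phi_j(y)$ for all $i>j$.

We first bound $\alpha:=\dotp{a_j,y-o_s}$. Let $k\ge6$. If the call added no piece, then $\alpha\le0$. Otherwise, $\tilde\alpha:=\dotp{a_{j-1},\tilde y-o_s}>0$ and $\dotp{a_j,\tilde y-o_s}=-\tilde\alpha/2$. Lemma~\ref{lem:move} gives $\|y-\tilde y\|\le10^{-4}\cdot3\tilde\alpha/2$. Since $\|a_j\|\le2$, we again have $\alpha\le0$. Now let $k=1$. The functions $\phi_{j-1}$ and $\phi_j$ are $2$-Lipschitz, and $\phi_{j-1}(o_s)-\phi_j(o_s)\le\theta^{2s-2}$. By Lemma~\ref{lem:move},
\[
\alpha\le-\|\tilde y-o_s\|+10^{-4}\bigl(\theta^{2s-2}+4\|\tilde y-o_s\|\bigr)\le\theta^s/10.
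\]
In both cases,
\begin{equation}\label{eq:commit}
\phi_j(y)\le t_s+\theta^{2s}/10-\beta\theta^s\|y-o_s\|.
\end{equation}

If $i>j$ belongs to stage $s$, then $k\ge6$, and Part 1 of Lemma~\ref{lem:fresh} gives $\dotp{a_i,y-o_s}=(-1/2)^{i-j}\alpha\ge\alpha$. If $i$ belongs to stage $s'=s+\ell$, then Part 2 gives $|\dotp{a_i,y-o_{s'}}|\le68\cdot2^\ell\beta\|y-o_{s'}\|$. Since $(68\cdot2^\ell+1)\theta^\ell\le1$, \eqref{eq:centers} and~\eqref{eq:commit} yield
\[
\phi_i(y)\ge t_{s'}-\beta\theta^s\|y-o_{s'}\|\ge t_s+\Bigl(\frac14-\frac17\Bigr)\theta^{2s}-\beta\theta^s\|y-o_s\|\ge\phi_j(y).
\]
Finally, $\phi_I\ge t_s+\theta^{2s}/4\ge\phi_j(y)$.
\end{proof}

\begin{lemma}[Margin]\label{lem:margin}
For all $i<I$, we have $\phi_i(o_{S+1})\ge t_{S+1}+\theta^{2S}/25$.
\end{lemma}
\begin{proof}
Let $i$ belong to stage $s$. The fresh vectors of that stage are orthonormal, so $\dotp{a_i,h_s}$ is a partial sum of $1-\frac12+\frac14-\cdots$ and is at least $1/2$. By Part 3 of Lemma~\ref{lem:fresh},
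\[
\dotp{a_i,o_{S+1}-o_s}\ge\theta^s\Bigl(\frac12-10\sum_{\ell\ge1}(4\theta)^\ell\Bigr)\ge0.45\,\theta^s.
\]
Now use~\eqref{eq:centers}, the bound $t_{S+1}-t_s\le0.26\,\theta^{2s}$, and $0.45-1/7-0.26>1/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $x^*:=p_I$ and $y^*:=o_{S+1}$. Then $\|x^*\|\le10^4\sqrt{2n(S+1)}$ and $\|y^*\|\le2\sqrt{2n}$. Replacing $f$ by $\alpha_1\alpha_2f(\cdot/\alpha_1)$ multiplies the points $p_i$ by $\alpha_1$, the centers by $\alpha_2$, and the levels and the margin by $\alpha_1\alpha_2$. It only reparametrizes the proximal calls. We fix these factors in advance so that the two norm bounds become $R_\eps$ and $b_k$. Then $y^*\in\cB$, and the margin in Lemma~\ref{lem:margin} is at least
\[
\frac{\theta^{2S}\,b_kR_\eps}{10^6\,n\sqrt{S+1}}\ge2C_0^{-S}X_k\,\eps
\]
for an absolute constant $C_0>1$. Suppose that $X_k\ge C_0^S$, so that the margin is at least $2\eps$. Let $t$ be the rescaled value of $t_{S+1}$.

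We have $\mu\|x^*\|^2\le\eps$ and $\dotp{x^*,p_i}\ge0$ for all $i$. Hence piece $I$ attains the minimum in $\psi(y^*+\mu x^*)$. It follows that $-\mu x^*-y^*\in\partial f(x^*)$ and $f(x^*)=t$. Thus, Assumptions~\ref{as:1}--\ref{as:3} hold with $g=(\mu/2)\|\cdot\|^2$, and $F^*\le t+\eps/2$. On the other hand, $\dotp{e_I,\hat x}=0$, so for large $a>0$,
\[
F(\hat x)\ge f(\hat x)+\dotp{y^*+ae_I,\hat x}\ge\psi(y^*+ae_I)=\min_{i<I}\phi_i(y^*)\ge t+2\eps.
\]
By Lemma~\ref{lem:cons}, $nS$ calls do not suffice. Since $n\ge k/12$, we have proved
\begin{equation}\label{eq:claim}
X_k\ge C_0^S\quad\Longrightarrow\quad N(\eps)>Sk/12.
\end{equation}
For $2\le k\le5$, this implication follows from the case $k=1$, where $n=1$ and $X_1\ge X_k$.

Clearly $N(\eps)\ge1$, since a method without calls cannot find a point in the domain of $f$. If $X_k\ge C_0$, then~\eqref{eq:claim} gives $N(\eps)\ge ck\log X_k$. Suppose that $1<X_k<C_0$. If $k<C_0$, then $k\log X_k$ is bounded. Otherwise, $k':=\lfloor k/C_0\rfloor$ has $X_{k'}\ge C_0$, and~\eqref{eq:claim} gives $N(\eps)\ge k'/12\ge ck\log X_k$.
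\end{proof}

\subsection{Sharp rates}
\begin{corollary}[Oracle complexity]\label{cor:exact}
In Parts 1--3, let $\mu=0$.
\begin{enumerate}
\item If $A=P_{V^\perp}$ and $V$ has codimension $m\ge1$, then for all $\eps>0$,
\[
N(\eps)=\Theta\Bigl(1+\sqrt{\frac{LR^2}\eps}+m\log\Bigl(1+\frac{RB}{m\eps}\Bigr)\Bigr).
\]
\item Let $s\ge0$ and $Z:=(RB/\eps)^{1/(1+s)}$. If $\sigma_k=k^{-s}$ for $k\le m$ and $m\ge Z$, then $N(\eps)$ is of order $1+\sqrt{LR^2/\eps}+Z$, with constants that depend only on $s$.
\item For every spectrum, the bound in Theorem~\ref{thm:upper} is at most $CN(\eps)\log(2+N(\eps))$.
\item If $L\ge2\mu>0$ and $A$ has rank $m$, then $N(\eps)=\Theta\bigl((\sqrt{L/\mu}+m)\log(1/\eps)\bigr)$ for all sufficiently small $\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
The classical bounds match the terms that involve $L$, so we consider only the other terms.

For Part 1, let $X:=RB/\eps$. Then $\sum_{k\le m}\log_+(X/k)\le\int_0^m\log_+(X/t)\,dt\le2m\log(1+X/m)$. If $X<e$, this quantity is bounded. Otherwise, Theorem~\ref{thm:lower} with $k=\min\{m,\lfloor X/e\rfloor\}$ matches it. Part 2 is the same computation, because $\log_+X_k=(1+s)\log_+(Z/k)$ for $k\le m$.

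For Part 3, Theorem~\ref{thm:lower} gives $\log_+X_k\le CN(\eps)/k$. If $k\ge2$ and $X_k>1$, then $X_{\lfloor k/2\rfloor}>2$, so $k\le CN(\eps)$. Sum over these indices. Part 4 follows from Theorem~\ref{thm:strong} and from Theorem~\ref{thm:lower} with $k=m$.
\end{proof}

\section{Primal-dual splittings}\label{sec:PD}
In this section, we apply the upper bounds to the three-term objectives of primal-dual splitting \cite{Con,Vu}. For these problems the standard accelerated rate is $O(LR^2/N^2+\|T\|RB/N)$ \cite{CLO}.

\begin{corollary}[Composite objectives]\label{cor:comp}
Let $T$ be a known matrix, and let $h$ be a known convex $B$-Lipschitz function. Suppose that $f+g+h\circ T$ has a minimizer $x^*$ with $\|x^*\|\le R$. Then a point with objective error at most $\eps$ can be found with
\[
O\Bigl(1+\sqrt{LR^2/\eps}+\sum_{k\ge1}\log_+\frac{2\sigma_k(T)RB}{k\eps}\Bigr)
\]
calls to the oracles of $f$ and $g$.
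\end{corollary}
\begin{proof}
Work on $\cH\times\cH$ with the nonsmooth term $f(x)+h(Tx')$, the smooth term $g(x)$, and the constraint $T(x-x')=0$. One proximal call to $f$ gives one for the new nonsmooth term. The singular values of the constraint are $\sqrt2\sigma_k(T)$. The point $(x^*,x^*)$ is a solution, and by the sum rule it has a multiplier in $\partial h(Tx^*)$, whose norm is at most $B$. Since $h(Tx)\le h(Tx')+B\|T(x-x')\|$, the original objective at $x$ is at most $F(x,x')$. Apply Theorem~\ref{thm:upper}.
\end{proof}

The conjugate gradient method pays only an additive price for a few outlying eigenvalues. The next corollary gives a bound of this type in the presence of an arbitrary proximal term.

\begin{corollary}[Outlying eigenvalues]\label{cor:outliers}
In~\eqref{eq:prob}, let $g(x)=\frac12\dotp{Qx,x}$, where $Q$ is a known symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge\mu>0$. For every $0\le j<\dim\cH$ and all sufficiently small $\eps$, a point within distance $\eps$ of $x^*$ can be found with
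\[
O\Bigl(\bigl(m+j+\sqrt{\lambda_{j+1}/\mu}\bigr)\log(1/\eps)\Bigr)
\]
proximal calls.
\end{corollary}
\begin{proof}
Write $Q=Q_0+T^*T$ with $\mu I\preceq Q_0\preceq\lambda_{j+1}I$ and $T:\cH\to\vR^j$. Work on $\cH\times\vR^j$ with the nonsmooth term $f(x)+\frac\mu2\|x'\|^2$, the smooth term $\frac12\dotp{Q_0x,x}$, and the constraints $Ax=0$ and $Tx-\sqrt\mu\,x'=0$. The constraints have rank at most $m+j$. The new components of the solution and multiplier are $Tx^*/\sqrt\mu$ and $Tx^*$, whose norms have known bounds. The objective is $\mu$-strongly convex, so a $(\mu\eps^2/2)$-solution is within distance $\eps$ of the solution. Apply Theorem~\ref{thm:strong}.
\end{proof}

\section{Conclusion}
We determined, up to constants, the deterministic oracle complexity of the problem that FDRS was designed to solve, for every codimension and accuracy. The constraint contributes an additive cost, and for a general matrix this cost is governed by the singular values rather than the norm.

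Three questions remain. For irregular spectra, our bounds may differ by a logarithm. The lower bound is proved only for deterministic methods. Finally, Algorithm~\ref{alg:main} is not practical as stated: its constants are large, it stores its history, and it evaluates log-concave integrals exactly. The non-Gaussian part of these integrals has dimension $O(n)$ regardless of $\dim\cH$, but we have not analyzed their approximation. It would be useful to attain the same rates with iterations as cheap as those of FDRS.

\appendix
\section{Proofs of technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:grun}}
Let $G(t):=\Prob(\psi\ge t)$. Since $\psi$ is concave and the measure is log-concave, $\log G$ is concave. For every random variable, $\Prob(G(\psi)\le s)\le s$ for $s\in[0,1]$. By Jensen's inequality,
\[
\log G(\E\psi)\ge\E\log G(\psi)\ge\int_0^1\log s\,ds=-1.\qquad\square
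\]

\subsection{Proof of Lemma~\ref{lem:ball}}
Parametrize $\Gamma$ by a $1$-Lipschitz map on $[0,2^I]$, where $I\ge0$ is an integer and $2^I\le2(1+\ell)$. For every integer $i\le I$, positive or not, divide this interval into $2^{I-i}$ intervals of length $2^i$. For the increment $a$ of the curve over each of them, impose the slab $|\dotp{\zeta,a}|\le2^{-|i|/2}/6$.

Every initial interval with a dyadic endpoint is a union of such intervals, at most one of each length. Since $\sum_{i\in\mathbf Z}2^{-|i|/2}<6$, the slabs and continuity imply $\sup_{v\in\Gamma}|\dotp{\zeta,v}|\le1$.

A slab at level $i$ has probability at least $\pi_i:=\Prob(|\zeta_1|\le2^{-i-|i|/2}/6)$, where $\zeta_1$ is standard normal. We have $\log(1/\pi_i)=O(i)$ as $i\to\infty$ and $\log(1/\pi_i)=O(\exp(-2^{|i|}/72))$ as $i\to-\infty$. Hence $\sum_i2^{I-i}\log(1/\pi_i)\le C2^I$. Each of the remaining $J$ slabs has probability at least $1-e^{-t^2/2}\ge\exp(-2e^{-t^2/2})$. Now apply \v Sid\'ak's inequality.\qquad$\square$

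\subsection{Proof of Lemma~\ref{lem:fresh}}\label{app:fresh}
For $k=1$, Parts 2 and 3 follow from the Cauchy-Schwarz inequality. Let $k\ge6$. We combine a Gaussian existence argument, as in \cite{Glu}, with the freezing of nearly tight constraints, as in \cite{LM}.

Suppose that we must choose a fresh vector $\nu$ in stage $s$. Let $h$ be the sum of the fresh vectors already chosen in this stage. A fresh vector or multiplier from stage $s-\ell$, with $\ell\ge1$, is \emph{old} and has \emph{age} $\ell$. Sums over $\nu'$ range over the old fresh vectors, with $\ell$ the age of $\nu'$. In addition to Part 1, we require that
\begin{enumerate}
\item[(a)] $\nu$ is orthogonal to $\sum_{\nu'}16^{-\ell}\dotp{\nu',h}\nu'$;
\item[(b)] $\nu$ is orthogonal to every old $\nu'$ with $|\dotp{\nu',h}|>4^{\ell+1}$;
\item[(c)] $|\dotp{\nu,e}|\le3\cdot2^\ell/\sqrt n$ whenever $e$ is a fresh vector of age $\ell$, or $e=(y-o_s)/\|y-o_s\|$ for a multiplier $y\ne o_s$ of age $\ell$.
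\end{enumerate}
Condition (c) gives Part 2. Condition (b) gives Part 3, because each choice changes $\dotp{\nu',h}$ by at most $1$. It remains to show that $\nu$ exists, given that the earlier choices satisfied these conditions.

By (a) and (c), each earlier choice in this stage increased $\sum_{\nu'}16^{-\ell}\dotp{\nu',h}^2$ by at most
\[
\sum_{\ell\ge1}2n\cdot16^{-\ell}\cdot\frac{9\cdot4^\ell}n=6.
\]
The sum is therefore at most $12n$, so fewer than $n$ vectors occur in (b). Part 1 imposes at most $2n$ linear conditions. In total there are at most $4n$ linear conditions, and they hold on some subspace of $W_k$ of dimension $2n$.

Let $\zeta$ be a standard Gaussian vector in that subspace. There are at most $3n$ vectors $e$ of each age in (c). By Chebyshev's inequality, each satisfies $|\dotp{\zeta,e}|\le2^{\ell+1}$ with probability at least $1-4^{-\ell-1}\ge\exp(-2\cdot4^{-\ell-1})$. By \v Sid\'ak's inequality, all of them do so with probability at least $e^{-n/2}$. The Chernoff bound gives
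\[
\Prob\bigl(\|\zeta\|^2\le n/2\bigr)\le(e^{3/4}/4)^n<e^{-n/2}.
\]
Hence some $\zeta$ satisfies all the slab conditions and has $\|\zeta\|^2>n/2$. The vector $\nu:=\zeta/\|\zeta\|$ satisfies (c).\qquad$\square$

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, \emph{SIAM J. Optim.} 32 (2022).
\end{thebibliography}

\end{document}
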